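# Characterizing the Models That Have an Implicit Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when gradient flow on underdetermined regression problems returns the interpolant that minimizes some data-independent regularizer. Mirror flows do, and still do after a change of time. We prove the converse for every real-analytic parameterization of a linear predictor with full-rank Jacobian, in dimension at least three and with any number of parameters. Either the model is locally a time-warped mirror flow from every initialization, or, from almost every initialization, all compatible regularizers are constant on a punctured neighborhood of the initial predictor. The two cases are distinguished by whether repeating a training example can change the learned predictor.

## 1 Introduction

When a model can fit its training data in many ways, the training algorithm decides which fit is returned. This choice is usually described by an *implicit regularizer*: a function $R$ such that the learned predictor minimizes $R$ among all predictors that fit the data. The function may depend on the model and the initialization, but not on the data.

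In regression, the main tool for finding $R$ is mirror descent. Gunasekar et al. (2018) observed that its dual iterates move within the span of the inputs, so an interpolating limit is a Bregman projection of the initialization. Gradient flow on diagonal linear networks is a mirror flow (Woodworth et al., 2020; Amid and Warmuth, 2020), as is gradient flow on any commuting parameterization (Li et al., 2022). Gunasekar et al. (2021) identified mirror flows with the Riemannian gradient flows whose metric is a Hessian, and left the bias of other metrics uncharacterized. Azulay et al. (2021) then found regularizers for some non-Hessian metrics by warping time.

Negative results concern particular models or particular regularizers. For example, Razin and Cohen (2020) rule out norms for matrix factorization, and Vardi and Shamir (2021) rule out essentially all functions for a single ReLU neuron. Li et al. (2022) give a necessary condition for the *trajectories* of a general model to be those of a mirror flow. However, a regularizer constrains only the *limit*, and time warping shows that it can exist without an exact mirror flow.

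Which models, then, have an implicit regularizer? Are there further mechanisms beyond time warping? Can additional parameters, which may record the history of training, supply one?

We show that, outside a null set of initializations, there is no further mechanism. Section 2 sets up the question. Section 3 gives the characterization, which assumes neither convexity nor continuity of $R$. To our knowledge it is the first necessary and sufficient condition for a general parameterization to have an implicit regularizer. In Section 4 we identify the natural gradient flows that have a regularizer, and show that mirror descent is the only discretization that keeps one. In Section 5 we show that a randomly initialized fully connected linear network has one exactly when its first hidden layer has a single unit.

## 2 Implicit Regularizers and Mirror Flows

A *model* consists of a connected open set $\Theta\subseteq\mathbb R^p$, an analytic map $F:\Theta\to\mathbb R^d$ whose Jacobian $DF$ has rank $d$ everywhere, and an analytic positive definite metric $G(\theta)$. The parameter $\theta$ represents the linear predictor $w=F(\theta)$. Given examples $\{(x_n,y_n)\}_{n=1}^N$, we run

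$$\dot\theta=-G(\theta)^{-1}\nabla_\theta\,\mathcal L(F(\theta)),\qquad \mathcal L(w)=\tfrac12\sum_n(\langle w,x_n\rangle-y_n)^2. \tag{1}$$

Ordinary gradient flow has $G=I$, and natural gradient flow has $F=\mathrm{id}$. We write $\mathcal G=\{w:\mathcal L(w)=0\}$ for the set of interpolants and $w_0=F(\theta_0)$ for the initial predictor.

For $a\in\mathbb R^d$, define a vector field and a kernel by

$$v_a=G^{-1}DF^\top a,\qquad K=DF\,G^{-1}DF^\top\succ0 .$$

We write $v_af$ for the derivative of $f$ along $v_a$, so $v_aF=Ka$. A *driven path* is a solution of $\dot\theta=-v_{g(t)}(\theta)$ for a continuous signal $g$. The flow (1) is the driven path with $g(t)=\nabla\mathcal L(w(t))$.

**Property 1 (Implicit regularizer).** A function $R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is an implicit regularizer at $\theta_0$ if $\theta_0$ has a neighborhood $\mathcal U$ with the following property. For every dataset on which the flow from $\theta_0$ stays in $\mathcal U$ and $w(t)\to w_\infty\in\mathcal G$, we have $w_\infty\in\arg\min_{\mathcal G}R$. We call $R$ *trivial* if it is constant on a punctured neighborhood of $w_0$.

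This asks less than the usual notion, since it allows ties and concerns only trajectories near $\theta_0$. Constant functions always qualify, which is why trivial regularizers must be set aside.

**Property 2 (Time-warped mirror flow).** A model is a time-warped mirror flow at $\theta_0$ if there are a neighborhood $\mathcal U$ of $\theta_0$, an open convex set $\mathcal B\supseteq\overline{F(\mathcal U)}$, and an analytic $\psi:\mathcal B\to\mathbb R$ with $\nabla^2\psi\succ0$, such that every driven path from $\theta_0$ inside $\mathcal U$ satisfies

$$K(\theta(t))=c(t)\,\nabla^2\psi(w(t))^{-1}\quad\text{for some scalar }c(t)>0. \tag{2}$$

The potential may depend on $\theta_0$, and $c$ may depend on the whole path. Since $\dot w=-Kg$, eq. (2) gives $\frac{d}{dt}\nabla\psi(w)=-c\,g$, which is mirror flow with a changed clock. Let $D_\psi(w,w')=\psi(w)-\psi(w')-\langle\nabla\psi(w'),w-w'\rangle$.

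**Proposition 1** (Gunasekar et al., 2018; Azulay et al., 2021). *Under Property 2, $D_\psi(\cdot,w_0)$, extended by $\infty$ outside $\mathcal B$, is a nontrivial implicit regularizer at $\theta_0$.*

Indeed, $g(t)$ lies in $\mathrm{span}\{x_n\}$, hence so does $\nabla\psi(w_\infty)-\nabla\psi(w_0)$. This is the optimality condition for minimizing the strictly convex function $D_\psi(\cdot,w_0)$ over $\mathcal G$. The argument applies equally to other smooth losses of the predictions.

Our last property makes no reference to regularizers or potentials.

**Property 3 (Duplication invariance).** A model is duplication invariant at $\theta_0$ if the following holds for all linearly independent $a,b\in\mathbb R^d$. For all labels $(y_1,y_2)$ close enough to $(\langle w_0,a\rangle,\langle w_0,b\rangle)$, the limit predictor on the dataset $(a,y_1),(b,y_2)$ is unchanged when the second example is listed twice.

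## 3 The Converse

**Theorem 2.** *For any model with $d\ge3$, the following are equivalent.*

*(a) The set of $\theta_0\in\Theta$ that have a nontrivial implicit regularizer is not Lebesgue null.*

*(b) The model is duplication invariant at every $\theta_0\in\Theta$.*

*(c) The model is a time-warped mirror flow at every $\theta_0\in\Theta$.*

*(d) Every $\theta_0\in\Theta$ has an implicit regularizer $D_\psi(\cdot,w_0)$, where $\psi$ is analytic with $\nabla^2\psi\succ0$ on a convex neighborhood of $w_0$.*

In particular, under any initialization with a density, a nontrivial regularizer exists with probability zero or one. The theorem also shows that the limits on two-example datasets determine whether all trajectories have mirror structure. The restriction on $d$ is natural: for $d\le2$, condition (b) is vacuous.

**Remark 1.** Although Property 2 is local, it propagates. Under the conditions (a)–(d), $\psi$ continues analytically along the image of every driven path from $\theta_0$ in $\Theta$, and (2) holds along the entire path. If $\psi$ extends to an analytic strictly convex function on a convex open set containing a trajectory and its interpolating limit, that limit is therefore the Bregman projection of $w_0$.

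**Key step.** The main implication is (b)$\Rightarrow$(c). Restarting the flow from an intermediate point does not change its limit. Combined with (b), this lets us attach a potential $\psi(\theta,\cdot)$ to each parameter such that, locally,

$$v_a\psi(\theta,u)=-\langle a,u\rangle+\rho_a\big(\theta,\psi(\theta,u)\big).$$

Thus training adds a linear function to the potential and relabels its level sets. An affine relabeling amounts to a change of time. We show by an algebraic argument that finitely many parameters cannot support a nonlinear one.

The restart property resembles the transitivity axiom that Csiszár (1991) used, together with a locality axiom, to characterize separable Bregman projections. Flows and Lie brackets of the fields $v_a$ were used for reparameterized models by Li et al. (2022). In our setting the first bracket gives a simple test.

**Corollary 3.** *If $d\ge3$ and conditions (a)–(d) hold, then for all $\theta\in\Theta$ and $a,b\in\mathbb R^d$,*

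$$\beta(a,b):=(v_aK)b-(v_bK)a\ \in\ \mathrm{span}\{Ka,Kb\}. \tag{3}$$

A violation of (3) at one point therefore excludes nontrivial regularizers at almost every initialization. "Almost every" cannot be improved to "every".

**Example 4.** Let $F=\mathrm{id}$ on $\mathbb R^d$ and $K(w)=I+e^{w[1]}ww^\top$. From $w_0=0$ the flow stays in $\mathrm{span}\{x_n\}$, so $\|w\|_2$ is an implicit regularizer at the origin. At $w=e_2+e_3$, however, $Ke_1=e_1$, $Ke_2=2e_2+e_3$ and $\beta(e_1,e_2)=e_1+e_2+e_3$. So (3) fails.

## 4 Natural Gradient Methods

When $F=\mathrm{id}$, one potential serves all initializations and the characterization is global.

**Theorem 5.** *Let $H$ be an analytic metric on a convex open set $\Theta\subseteq\mathbb R^d$, $d\ge3$. The flow $\dot w=-H(w)^{-1}\nabla\mathcal L(w)$ satisfies conditions (a)–(d) if and only if $H=e^{\varphi}\nabla^2\psi$ for analytic functions $\varphi,\psi$ on $\Theta$.*

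Gunasekar et al. (2018) showed by example that natural gradient descent with finite steps can miss the Bregman projection. One might hope that another regularizer, or another discretization, restores an exact description. The next theorem rules this out.

**Theorem 6.** *With $H$ and $\Theta$ as in Theorem 5, consider updates $w_{t+1}=T(w_t,\nabla\mathcal L(w_t))$, where $T$ is analytic near $\Theta\times\{0\}$ and $T(w,g)=w-H(w)^{-1}g+O(\|g\|^2)$. Suppose each $w_0\in\Theta$ has a function $R$ such that, whenever the iterates from $w_0$ converge to an interpolant in $\Theta$, that interpolant is the unique minimizer of $R$ over $\mathcal G$. Then $H=e^\varphi\nabla^2\psi$, and for every $w$ and all sufficiently small $g$,*

$$\nabla\psi(T(w,g))=\nabla\psi(w)-c(w,g)\,g\quad\text{with }c(w,g)>0 .$$

That is, the update is mirror descent with an adaptive scalar step size.

## 5 Fully Connected Linear Networks

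Consider ordinary gradient flow on $F=U_1^\top U_2^\top\cdots U_L^\top$, where $L\ge2$, $U_l\in\mathbb R^{m_l\times m_{l-1}}$, $m_0=d$ and $m_L=1$. For two layers, Azulay et al. (2021) obtain regularizers for a single hidden unit and for wider networks with balanced initialization. Balanced initializations form a null set, and the next result shows that some such restriction is unavoidable.

**Theorem 7.** *Let $d\ge3$. If $m_1=1$, the network is a time-warped mirror flow at almost every initialization. If $m_1\ge2$, then at almost every initialization all implicit regularizers are trivial.*

## 6 Summary

For analytic models in dimension at least three, having a nontrivial implicit regularizer on a non-null set of initializations, ignoring duplicated examples, and being a time-warped mirror flow are the same property.

The result concerns exact descriptions at fixed initializations with full-rank Jacobian. It does not exclude approximate regularizers, regularizers that emerge as the initialization tends to zero, or functions that are constant near $w_0$ but informative farther away. It also does not address limit directions in classification. Whether analyticity can be weakened to smoothness in the implication (b)$\Rightarrow$(c) remains open.

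## Appendix A. The limit map and a dual coordinate

The standard facts we use are listed in Appendix D. We describe a realizable dataset by its input matrix $X$ and any interpolant $u$, so the labels are $Xu$. Let $V$ be the row space of $X$ and $\Pi$ the orthogonal projection onto $V$. Then $\mathcal G=u+V^\perp$. Let $\Gamma=\{(\theta,F(\theta)):\theta\in\Theta\}$.

**Lemma 8.** *Fix $X$, $\theta_0$ and a neighborhood $\mathcal U$ of $\theta_0$. For $(\theta,u)$ near $(\theta_0,w_0)$, the flow from $\theta$ with labels $Xu$ stays in $\mathcal U$, and its predictor converges to a point $W_X(\theta,u)\in u+V^\perp$. The map $W_X$ is analytic.*

*Proof.* Let $\Sigma=(X^\top X)^{1/2}$ and $r=\Sigma(F(\theta)-u)\in V$. Then

$$\dot\theta=-v_{\Sigma r}(\theta),\qquad \dot r=-\Sigma K(\theta)\Sigma\, r .$$

Extend all maps holomorphically to a small complex ball around $\theta_0$ whose real points lie in $\mathcal U$. Since $\Sigma K(\theta_0)\Sigma$ is positive definite on $V$, we can choose the ball and constants $\gamma,C>0$ so that, throughout the ball and for all $r\in V+iV$,

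$$\operatorname{Re}(r^*\Sigma K\Sigma r)\ge\gamma\|r\|^2,\qquad \|v_{\Sigma r}\|\le C\|r\|.$$

While the solution is in the ball, $\|r(t)\|\le e^{-\gamma t}\|r(0)\|$ and its length is at most $C\|r(0)\|/\gamma$. For complex $(\theta,u)$ near $(\theta_0,w_0)$, it therefore never leaves the ball and converges uniformly in $(\theta,u)$. The time-$t$ maps are holomorphic, hence so is their limit. ∎

Thus $W_X$ is analytic on a neighborhood of $\Gamma$. It depends on $u$ only through $\Pi u$, and $W_X(\theta,F(\theta))=F(\theta)$.

Let $e^{v}\theta$ denote the time-one flow of a field $v$ from $\theta$. For small $z\in\mathbb R^d$, put

$$E_\theta(z)=F(e^{v_z}\theta).$$

Then $E_\theta(0)=F(\theta)$ and $DE_\theta(0)=K(\theta)$. Define the *dual coordinate* $\zeta(\theta,u)=E_\theta^{-1}(u)$. It is jointly analytic near $\Gamma$, and

$$\zeta=0,\qquad D_u\zeta=K^{-1}\qquad\text{on }\Gamma. \tag{4}$$

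Since $\Pi K|_V\succ0$, the map $\Pi E_\theta|_V$ is locally invertible. So for $(\theta,u)$ near $\Gamma$, there is a unique nearby point $S_V(\theta,u)\in u+V^\perp$ whose dual coordinate lies in $V$. The map $S_V$ is analytic and depends on $X$ only through $V$.

**Lemma 9.** *Let $u\ne w_0$ be close to $w_0$, and let $z=\zeta(\theta_0,u)$. On the single example $(z,\langle z,u\rangle)$, the flow from $\theta_0$ stays on the arc $\{e^{\tau v_z}\theta_0:0\le\tau\le1\}$ and its predictor converges to $u$.*

*Proof.* The flow is $e^{\tau(t)v_z}\theta_0$, where $\tau(0)=0$ and $\dot\tau=\langle z,E_{\theta_0}(z)-E_{\theta_0}(\tau z)\rangle$. The function $\tau\mapsto\langle z,E_{\theta_0}(\tau z)\rangle$ has derivative $z^\top Kz>0$. Hence $\tau(t)$ increases to $1$. ∎

## Appendix B. Proof of Theorem 2

Proposition 1 gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) is immediate. The rest has four parts:

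1. A nontrivial regularizer forces duplication invariance (B.1).
2. Duplication invariance produces a potential for each parameter (B.2).
3. These potentials can only be relabeled affinely (B.3).
4. Integrating along a path gives Property 2 (B.4).

### B.1 From a regularizer to duplication invariance

The next proof chains inequalities between values of $R$, as in revealed preference theory (Samuelson, 1950) and in Vardi and Shamir (2021).

**Lemma 10.** *If $\theta_0$ has a nontrivial implicit regularizer $R$, then for every $X$ we have $W_X(\theta_0,u)=S_V(\theta_0,u)$ for all $u$ near $w_0$.*

*Proof.* After an affine change of predictor coordinates and the corresponding change of data, we may assume $w_0=0$ and $K(\theta_0)=I$. Write $\zeta(u)=\zeta(\theta_0,u)$. Choose $\delta>0$ such that, for $\|u\|\le\delta$, the arc in Lemma 9 lies in $\mathcal U$ and $\|D\zeta(u)-I\|\le1/20$. On this ball $\|\zeta(u)-u\|\le\|u\|/20$, and $\langle\zeta(u)-\zeta(u'),u-u'\rangle>0$ for $u\neq u'$.

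*Step 1: comparing two points.* By Lemma 9,

$$0<\|u\|\le\delta,\quad\langle\zeta(u),u'-u\rangle=0\quad\Longrightarrow\quad R(u)\le R(u'). \tag{5}$$

We claim that, for $\|u\|,\|u'\|\le\delta/2$,

$$\langle\zeta(u),u'-u\rangle>0\quad\Longrightarrow\quad R(u)\le R(u'). \tag{6}$$

The hypothesis forces $u\ne0$. Move a point $q$ from $u$ along a ray in the hyperplane $u+\zeta(u)^\perp$ until $\|q\|=\delta$. This hyperplane misses $0$, because $\langle\zeta(u),u\rangle>0$. The quantity $\langle\zeta(q),u'-q\rangle$ starts positive and ends at most $1.05\,\delta^2/2-0.95\,\delta^2<0$. At a point $q$ where it vanishes, two uses of (5) give $R(u)\le R(q)\le R(u')$.

*Step 2: comparing scales.* Within the ball, suppose $\|u'\|\ge3\|u\|>0$ and the angle between $u$ and $u'$ is at most $\pi/3$. Then

$$\langle\zeta(u),u'-u\rangle\ge0.45\,\|u\|\|u'\|-1.05\,\|u\|^2>0.$$

Three such steps connect any two directions. Hence

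$$0<27\|u\|\le\|u'\|\le\delta/2\quad\Longrightarrow\quad R(u)\le R(u'). \tag{7}$$

*Step 3: a discrepancy makes $R$ trivial.* Suppose the conclusion fails for some $X$. By analyticity there is a vector $e$ such that $W=W_X(\theta_0,\varepsilon e)$ and $S=S_V(\theta_0,\varepsilon e)$ differ for all $\varepsilon\in(0,\varepsilon_0]$. Take $\varepsilon_0$ so small that these flows stay in $\mathcal U$ and $\|W\|,\|S\|<\delta/2$. We have $\Pi e\ne0$, since otherwise $W=S=0$. So the segment $q_\tau=S+\tau(W-S)$, which lies in $\mathcal G$, misses $0$.

Since $\zeta(S)\in V$ and $W-S\in V^\perp$, strict monotonicity gives $\langle\zeta(q_\tau),W-S\rangle>0$ for $0<\tau\le1$. Thus every $u$ near $q_{1/2}$ satisfies

$$\langle\zeta(q_{1/4}),u-q_{1/4}\rangle>0,\qquad\langle\zeta(u),W-u\rangle>0.$$

As $W$ minimizes $R$ over $\mathcal G$, eq. (6) yields

$$R(W)\le R(q_{1/4})\le R(u)\le R(W).$$

So $R$ is constant near the midpoint $q_{1/2}$.

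As $\varepsilon$ ranges over $(0,\varepsilon_0]$, the midpoints trace a continuous curve that avoids $0$ and tends to $0$. Being locally constant there, $R$ takes a single value on this curve. By (7), for every sufficiently small $u\ne0$, that value bounds $R(u)$ from both sides. Hence $R$ is trivial, a contradiction. ∎

Now assume (a) and fix $a,b$. Let $X$ have rows $a,b$, and let $X'$ have rows $a,b,b$. Each Taylor coefficient of $u\mapsto W_X(\theta,u)-W_{X'}(\theta,u)$ at $u=F(\theta)$ is an analytic function of $\theta\in\Theta$. By Lemma 10 it vanishes on a non-null set, hence everywhere. This proves (b).

### B.2 From duplication invariance to a potential

Assume (b) and fix $\theta_0$. We work on a product $\mathcal U\times\mathcal B$ of balls around $\theta_0$ and $w_0$, with $\overline{F(\mathcal U)}\subset\mathcal B$, on which $(\theta,\zeta)$ is an analytic coordinate system. We shrink the balls as needed. The fields $v_a$ act on $\theta$ with $u$ held fixed, and $v_i$ means $v_{e_i}$.

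**Lemma 11.** *For every $a\in\mathbb R^d$, we have $a\wedge\zeta\wedge v_a\zeta=0$ on $\mathcal U\times\mathcal B$.*

*Proof.* Fix a plane $V=\mathrm{span}\{a,b\}$, with $X,X'$ as above. By (b) and analyticity in $u$, the maps $W_X$ and $W_{X'}$ coincide near $\Gamma$. Call the common map $W$. It is constant along both flows. With $r_a=\langle a,F(\theta)-u\rangle$ and $r_b=\langle b,F(\theta)-u\rangle$, this says

$$(r_av_a+r_bv_b)W=0=(r_av_a+2r_bv_b)W .$$

Since $r_ar_b\ne0$ on a dense set, $v_zW=0$ near $\Gamma$ for every $z\in V$.

For small $z\in V$ and $u=E_\theta(z)$, it follows that $W(\theta,u)=W(e^{v_z}\theta,u)=u$. Because $W$ depends on $u$ only through $\Pi u$, we conclude that $W=S_V$ near $\Gamma$. For the same $u$ and small $t$, therefore,

$$S_V(e^{tv_a}\theta,u)=W(e^{tv_a}\theta,u)=W(\theta,u)=u .$$

This means $\zeta(e^{tv_a}\theta,u)\in V$. Differentiating at $t=0$ gives $v_a\zeta(\theta,u)\in V$.

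Thus the analytic function $z\mapsto a\wedge z\wedge (v_a\zeta)(\theta,E_\theta(z))$ vanishes near $0$ on every plane containing $a$. Its Taylor series at $0$ is then zero. For each $\theta\in\mathcal U$, the claimed identity holds for $u$ near $F(\theta)$, and hence on all of $\mathcal B$. ∎

**Lemma 12.** *There are analytic functions $\psi(\theta,u)$ and $\sigma_a(\theta,u)$, with $\sigma_a$ linear in $a$, such that $\xi=\nabla_u\psi$ satisfies*

$$v_a\xi=-a+\sigma_a\xi, \tag{8}$$

*and such that $\xi=0$ and $D_u\xi=K^{-1}$ on $\Gamma$.*

*Proof.* *Step 1: rescaling $\zeta$.* Let $M_{ij}=v_j\zeta_i$. Lemma 11 with $a=e_j$ gives $\zeta_kM_{ij}=\zeta_iM_{kj}$ for $i,k\ne j$. Given $i\ne j$, choose $k\notin\{i,j\}$, using $d\ge3$. Since $\zeta_i$ and $\zeta_k$ are distinct coordinates, $M_{ij}$ vanishes on $\{\zeta_i=0\}$. So $\omega_j=M_{ij}/\zeta_i$ is analytic, and it does not depend on the choice of $i\neq j$.

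It follows that $M-\zeta\omega^\top$ is diagonal. Lemma 11 with $a=e_i+e_j$ shows that its diagonal entries agree, since $e_i\wedge e_j\wedge\zeta\neq0$ on a dense set. Hence, for an analytic function $\kappa$,

$$v_a\zeta=-\kappa a+\langle\omega,a\rangle\zeta .$$

Differentiating $\zeta(\theta,F(\theta))=0$ along $v_a$ and using (4) gives $\kappa=1$ on $\Gamma$. Shrink the balls so that $\kappa>0$, and set

$$\xi=\zeta/\kappa,\qquad\sigma_a=\langle\omega,a\rangle-v_a\log\kappa.$$

Then (8) and the stated values on $\Gamma$ hold.

*Step 2: $\xi$ is a gradient.* View $\xi$ as a one-form in $u$, and let $\Omega=d_u\xi$. Since $K^{-1}$ is symmetric, $\Omega=0$ on $\Gamma$. By (8),

$$v_a\Omega=d_u\sigma_a\wedge\xi+\sigma_a\Omega. \tag{9}$$

Fix $(\theta,u)$ near $(\theta_0,w_0)$, and put $z=\zeta(\theta,u)$ and $\theta_\tau=e^{\tau v_z}\theta$. Then $\zeta(\theta_\tau,u)=(1-\tau)z$, so $\xi(\theta_\tau,u)$ is a multiple of $z$. Along this arc, eq. (9) gives

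$$\frac{d}{d\tau}(z\wedge\Omega)=\sigma_z\,(z\wedge\Omega).$$

At $\tau=1$ the point lies on $\Gamma$, where $\Omega=0$. Hence $z\wedge\Omega=0$ at $\tau=0$ as well. This proves $\xi\wedge\Omega=0$ near $(\theta_0,w_0)$, and so on $\mathcal U\times\mathcal B$.

Differentiating this identity with (8) and (9), we obtain

$$0=v_a(\xi\wedge\Omega)=-a\wedge\Omega+2\sigma_a\,\xi\wedge\Omega=-a\wedge\Omega\qquad\text{for every }a.$$

Since $d\ge3$, this forces $\Omega=0$. We may therefore take

$$\psi(\theta,u)=\int_0^1\big\langle\xi(\theta,w_0+\tau(u-w_0)),\,u-w_0\big\rangle\,d\tau .\qquad∎$$

### B.3 The relabeling is affine

**Lemma 13.** *The functions $\sigma_a$ do not depend on $u$.*

*Proof.* Choose $(\theta_1,u_1)\in\mathcal U\times\mathcal B$ with $\partial\psi/\partial u[1]\ne0$. Near this point, $(\theta,\,s=\psi,\,u[2],\dots,u[d])$ is an analytic coordinate system. By (8), the $u$-gradient of $v_i\psi+u[i]$ equals $\sigma_{e_i}\nabla_u\psi$. So in these coordinates that function depends only on $(\theta,s)$:

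$$v_i\psi=\rho_i(\theta,\psi)-u[i],\qquad\sigma_{e_i}=\rho_i'(\theta,\psi). \tag{10}$$

Here and below a prime denotes $\partial/\partial s$. By analyticity it suffices to prove $\rho_i''=0$.

Let $\mathbb K$ be the fraction field of the ring of analytic germs in $(\theta,s)$ at $(\theta_1,\psi(\theta_1,u_1))$. For a polynomial $P\in\mathbb K[u]$, let $P_k$ be its homogeneous part of degree $k$, with $P_{-1}=0$. Let $P^\sharp$ be the meromorphic germ obtained by substituting $s=\psi(\theta,u)$. By our choice of coordinates, $\sharp$ is a well-defined ring homomorphism, and it is injective on polynomials that do not involve $u[1]$.

The fields $v_i$ act on coefficients and commute with $\partial/\partial s$. By (10) and the chain rule,

$$v_i(P^\sharp)=(\mathcal D_iP)^\sharp,\qquad\text{where }\ \mathcal D_iP=v_iP+(\rho_i-u[i])P'.$$

We will use the following observation.

$(\ast)$ *If $A,B\in\mathbb K[u]$ and $c_i\in\mathbb K$ satisfy $u[i]A=c_iB$ for all $i$, then $A=0$, and hence $c_iB=0$ for all $i$.*

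Indeed, if $A\neq0$, then $c_1,c_2\ne0$ and $(c_2u[1]-c_1u[2])A=0$, which is impossible.

**Case 1: $\sharp$ is injective.** Let $\mathcal M$ be the set of germs of analytic vector fields $Y$ at $\theta_1$ such that $Y\psi=(P^Y)^\sharp$ for some $P^Y\in\mathbb K[u]$. The polynomial $P^Y$ is unique.

Let $\mathcal O$ be the ring of analytic germs at $\theta_1$. Then $\mathcal M$ is a submodule of $\mathcal O^p$, and $Y\mapsto P^Y$ is $\mathcal O$-linear. Since $p$ is finite, $\mathcal M$ is finitely generated, so $\nu=\max_{Y\in\mathcal M}\deg P^Y$ is finite. By (10), $v_i\in\mathcal M$ and $\nu\ge1$.

Let $Y\in\mathcal M$ and $P=P^Y$. Expanding $v_i(Y\psi)-Y(v_i\psi)$ shows that $[v_i,Y]\in\mathcal M$, with

$$P^{[v_i,Y]}=\mathcal D_iP-Y\rho_i-\rho_i'P. \tag{11}$$

The part of degree $\nu+1$ on the right is $-u[i]P_\nu'$, and it must vanish. So $(P^Y_\nu)'=0$ for every $Y\in\mathcal M$. Since $Y\rho_i$ has degree $0<\nu$, the part of (11) of degree $\nu$ reads

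$$P^{[v_i,Y]}_\nu=v_iP_\nu-u[i]P'_{\nu-1}-\rho_i'P_\nu .$$

Differentiating in $s$ gives $u[i]P''_{\nu-1}=-\rho_i''P_\nu$. Choose $Y$ with $P_\nu\ne0$. Then $(\ast)$ gives $\rho_i''=0$.

**Case 2: $\sharp$ has a nonzero kernel $\mathcal I$.** The ideal $\mathcal I$ is prime, so it contains an irreducible polynomial $P$, of degree $\nu\ge1$. Scale $P$ so that some coefficient of $P_\nu$ equals $1$.

First, $\mathcal I=(P)$. Otherwise $\mathcal I$ contains two coprime polynomials. It then contains a nonzero polynomial not involving $u[1]$ (Fact 4), whereas $\sharp$ is injective on those.

Second, $P'\ne0$. Otherwise, differentiating $P^\sharp=0$ in $u[k]$ puts every $\partial P/\partial u[k]$ in $(P)$. These derivatives would vanish for degree reasons, contradicting $\nu\ge1$.

Since $\mathcal D_iP\in\mathcal I$, we have $\mathcal D_iP=\lambda_iP$ with $\deg\lambda_i\le1$. Let $\ell_i$ be the linear part of $\lambda_i$. Comparing parts of degree $\nu+1$ gives

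$$-u[i]P_\nu'=\ell_iP_\nu .$$

Hence $u[2]\ell_1=u[1]\ell_2$, so $\ell_1=\alpha u[1]$ for some $\alpha\in\mathbb K$, and $P'_\nu=-\alpha P_\nu$. The coefficient equal to $1$ forces $\alpha=0$. Thus $P_\nu'=0$ and every $\lambda_i$ lies in $\mathbb K$. For each $k$ we now have

$$v_iP_k+\rho_iP_k'-u[i]P'_{k-1}=\lambda_iP_k. \tag{12}$$

Let $j<\nu$ be the largest index with $P_j'\ne0$. We use (12) three times.

- With $k=\nu$, one derivative in $s$ gives $-u[i]P''_{\nu-1}=\lambda_i'P_\nu$. By $(\ast)$, $\lambda_i'=0$.
- With $k=j+1$, one derivative then gives $P_j''=0$.
- With $k=j$, two derivatives then give $\rho_i''P_j'=u[i]P'''_{j-1}$.

By $(\ast)$ and $P_j'\neq0$, we conclude that $\rho_i''=0$. ∎

### B.4 Remaining steps

Take a driven path from $\theta_0$ inside $\mathcal U$. By Lemma 13, we may define a scalar that does not depend on $u$,

$$c(t)=\exp\int_0^t\sigma_{g(\tau)}(\theta(\tau))\,d\tau .$$

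By (8), $\frac{d}{dt}\big[c(t)\,\xi(\theta(t),u)\big]=c(t)g(t)$. Hence, for all $u\in\mathcal B$,

$$c(t)\,\xi(\theta(t),u)-\int_0^tc(\tau)g(\tau)\,d\tau=\nabla_u\psi(\theta_0,u). \tag{13}$$

Differentiating in $u$ at $u=w(t)$ gives $c(t)K(\theta(t))^{-1}=\nabla_u^2\psi(\theta_0,w(t))$. This is (2) for the potential $\psi(\theta_0,\cdot)$. Its Hessian at $w_0$ is $K(\theta_0)^{-1}\succ0$, so shrinking $\mathcal B$ and then $\mathcal U$ gives Property 2. This proves (b)$\Rightarrow$(c) and completes the proof of Theorem 2. ∎

*Proof of Remark 1.* The germ of $\xi(\theta,\cdot)$ at $F(\theta)$ and the number $\sigma_a(\theta)$ were constructed without reference to $\theta_0$. So the left side of (13) defines a germ at $w(t)$ along any driven path in $\Theta$. The computation above, applied near each $\theta(t)$, shows that these germs continue one another analytically. Their derivative at $w(t)$ is $c(t)K(\theta(t))^{-1}$. ∎

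*Proof of Corollary 3.* By (8), $[v_a,v_b]\xi=\sigma_ab-\sigma_ba$ on $\Gamma$. Differentiating $\xi(\theta,F(\theta))=0$ along $[v_a,v_b]$ therefore gives $[v_a,v_b]F=K(\sigma_ba-\sigma_ab)$. The left side is $v_a(Kb)-v_b(Ka)=\beta(a,b)$. ∎

## Appendix C. Proofs for Sections 4 and 5

### C.1 Proof of Theorem 5

If $H=e^\varphi\nabla^2\psi$, then (2) holds with $c=e^{-\varphi}$.

Conversely, assume (c). Every point near $w_0$ has the form $E_{w_0}(z)$ and is thus reached by a driven path. So locally $H=\lambda\nabla^2\psi$ with $\lambda>0$ analytic.

The factor $\lambda$ is locally unique up to a constant multiple. Indeed, if $\nabla^2\psi_2=\mu\nabla^2\psi_1$ with $\nabla^2\psi_1\succ0$, then $d\mu\wedge d(\partial_i\psi_1)=0$ for all $i$, which forces $d\mu=0$.

The local forms $d\log\lambda$ therefore define a closed form on $\Theta$. By convexity it equals $d\varphi$ for some analytic $\varphi$. Then $e^{-\varphi}H$ is locally a Hessian, and two applications of the Poincaré lemma make it a Hessian on $\Theta$. ∎

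### C.2 Proof of Theorem 6

Fix $X$ and $\bar w\in\Theta$. Run the update from $w$ with inputs $\varepsilon X$ and labels $\varepsilon Xu$, where $w$ and $u$ are near $\bar w$. With $r_t=\Sigma(w_t-u)$ as in Lemma 8,

$$r_{t+1}=r_t-\varepsilon^2\Sigma K(w_t)\Sigma r_t+O(\varepsilon^4\|r_t\|^2).$$

So there are $\gamma,C>0$ such that, for small $\varepsilon$ and while $w_t$ is in a small ball around $\bar w$,

$$\|r_{t+1}\|\le(1-\gamma\varepsilon^2)\|r_t\|,\qquad\|w_{t+1}-w_t\|\le C\varepsilon^2\|r_t\|.$$

For $w,u$ close enough to $\bar w$, the iterates thus stay in the ball and converge to an interpolant. Their path length after step $\tau/\varepsilon^2$ is $O(e^{-\gamma\tau})$, uniformly in $\varepsilon$. Up to that step, they form a consistent one-step discretization of the flow with step size $\varepsilon^2$. Hence their limit tends to $W_X(w,u)$ as $\varepsilon\to0$.

By hypothesis the limit depends only on $w$ and $\mathcal G$. It therefore equals $W_X(w,u)$ for all small $\varepsilon$, and it is unchanged by duplicating an example. So (b) holds, and Theorem 5 gives $H=e^\varphi\nabla^2\psi$.

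Now let $X$ consist of one unit vector $a$. All the constants above can be chosen uniformly in $a$. The iterations started at $w$ and at its successor $w^+$ have the same limit $w_\infty$, which equals both $W_X(w,u)$ and $W_X(w^+,u)$. Both $\nabla\psi(w_\infty)-\nabla\psi(w)$ and $\nabla\psi(w_\infty)-\nabla\psi(w^+)$ are thus multiples of $a$, and so is their difference.

Every small $g$ has the form $\varepsilon^2\langle a,w-u\rangle a$ for such a dataset. Hence $\nabla\psi(T(w,g))-\nabla\psi(w)=-c(w,g)\,g$. The expansion of $T$ gives $c(w,g)=e^{-\varphi(w)}+O(\|g\|)>0$. ∎

### C.3 Proof of Theorem 7

Write $F=U_1^\top h$, where $h=U_2^\top\cdots U_L^\top$ is a function of the remaining parameters $\theta'$. Let $K_h$ and $\beta_h$ be the kernel and the bracket (3) of $h$. Along $v_a$, the velocity of $U_1$ is $ha^\top$ and that of $\theta'$ is $Dh^\top U_1a$. With $q=U_1^\top K_hh$, differentiation gives

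$$K=\|h\|^2I+U_1^\top K_hU_1,\qquad \beta(a,b)=\langle q,a\rangle b-\langle q,b\rangle a+U_1^\top\beta_h(U_1a,U_1b). \tag{14}$$

In particular, $DF$ has rank $d$ on the open set $\{h\ne0\}$, which has full measure.

**The case $m_1\ge2$.** Take $U_1=e_1e_1^\top+e_2e_2^\top$ and $U_l=e_1e_1^\top$ for $l\ge2$, with basis vectors of the appropriate dimensions. Then

$$h=e_1,\qquad K_h=I+(L-2)e_1e_1^\top,\qquad\beta_h(e_1,e_2)=(L-2)e_2 .$$

For $L=2$ this is immediate. For $L\ge3$ it follows by applying (14) to the upper layers and using $U_2e_2=0$. With $a=e_1$ and $b=e_2+e_3$, eq. (14) now gives

$$Ka=Le_1,\qquad Kb=2e_2+e_3,\qquad\beta(a,b)=(2L-3)e_2+(L-1)e_3 .$$

These vectors are independent, since $2L-3\ne2(L-1)$. So $Ka\wedge Kb\wedge\beta(a,b)$ is a nonzero polynomial in the parameters, and (3) fails somewhere on each component of $\{h\neq0\}$. Corollary 3 and Theorem 2, applied to each of the countably many components, give the claim.

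**The case $m_1=1$.** Write $z=U_1^\top\in\mathbb R^d$. Flipping the signs of $U_1$ and $U_2$ if necessary, assume $h>0$ at initialization. Along a driven path,

$$\dot z=-hg,\qquad\dot\theta'=-\langle z,g\rangle\nabla h .$$

So $\theta'=\eta(\tau)$, where $\eta$ is the integral curve of $\nabla h$ through $\theta'_0$ and $\dot\tau=-\langle z,g\rangle$. Consequently,

$$\|z\|^2=\|z_0\|^2+2\int_0^\tau h(\eta(s))\,ds .$$

Since $h>0$, this determines $\tau$ locally as an analytic function of $\|z\|^2$. Thus $h=\chi(\|z\|^2)$ for an analytic $\chi$ that does not depend on the path, and $\chi'=\|\nabla h\|^2/(2h)$.

The map $z\mapsto w=\chi(\|z\|^2)z$ has Jacobian

$$hI+\frac{\|\nabla h\|^2}{h}zz^\top=\frac Kh ,$$

which is symmetric and positive definite. Its local inverse is therefore $\nabla\psi$ for an analytic $\psi$ with $\nabla^2\psi=hK^{-1}$. This is (2) with $c=h$. ∎

## Appendix D. Preliminaries

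We use the following standard facts.

1. Flows of analytic vector fields depend analytically on initial points and parameters. Local inverses of analytic maps with invertible derivative are analytic.
2. An analytic function on a connected open subset of $\mathbb R^k$ either vanishes identically or has a Lebesgue-null zero set (Mityagin, 2020).
3. The ring $\mathcal O$ of real-analytic germs at a point of $\mathbb R^k$ is a Noetherian integral domain (Ruiz, 1993). Hence every submodule of $\mathcal O^p$ is finitely generated.
4. If $\mathbb K$ is a field and $P,Q\in\mathbb K[u[1],\dots,u[d]]$ have no common factor, then the ideal $(P,Q)$ contains a nonzero polynomial not involving $u[1]$. Indeed, by Gauss's lemma they remain coprime as polynomials in $u[1]$ over $\mathbb K(u[2],\dots,u[d])$, and one clears denominators in Bézout's identity.
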